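# Relay: Re-clustering Without Jumps in Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered federated learning serves $N$ clients with $K$ models and regroups the clients as their data drift. Regrouping can change a client's model abruptly, however slow the drift. We ask whether these jumps are necessary. We present Relay, an online rule that never uses more than $K$ cluster centers. It keeps each client's center within $\alpha$ times the optimal cluster diameter, and moves it by at most $\beta$ times the current drift. Over all normed representation spaces, the optimal trade-off is $\beta=K^{\Theta(1/\alpha)}$, for $\alpha$ from a constant up to order $\log K/\log\log K$. The best possible value of $\max\{\alpha,\beta\}$ is $\Theta(\log K/\log\log K)$. In fixed dimension, both factors can be constant. For high-dimensional label histograms and Euclidean embeddings, constant $\alpha$ forces $\beta$ to exceed every power of $\log K$. The lower bounds hold even when all drift is known in advance.

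## 1 Introduction

Clustered Federated Learning (CFL) summarizes each client by a representation, such as a label histogram, and trains one model for each group of nearby clients. Under data drift the groups must change. Fielding, by Li et al. [1], reassigns drifted clients individually and occasionally re-clusters everyone. Its authors observe that accuracy drops after global re-clustering. Their analysis charges each event a loss of $3\theta(\Delta+\delta)$, where $\Delta$ is the cluster diameter, $\delta$ is the drift, and $\theta$ converts distances into losses.

The $\Delta$ term does not shrink when the drift slows down. Fielding responds by making global re-clustering rare. We ask whether it can instead be made gradual:

> *Can a server with only $K$ models ensure that the change seen by every client, at every event, is proportional to the drift?*

There are two obstacles. The first is the **lack of spare models**: all $K$ may be in use when a cluster needs to split. The second is **congestion**: clients can occupy up to $K^2$ pairs of an old and a new cluster, and interpolating each pair takes its own model.

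In this work, we show that the answer is yes and determine the price. Let $\alpha$ be the approximation ratio, and let $\beta$ be the ratio between the movement of a client's center and the drift. Up to constant factors, we prove the following.

| Representations | Sufficient $\beta$ | Necessary $\beta$ |
|---|---|---|
| Arbitrary norm | $K^{O(1/\alpha)}+\alpha$ | $K^{\Omega(1/\alpha)}/\alpha$, in $\ell_\infty$ |
| Histograms in $\ell_1$ | $K^{O(1/\alpha)}+\alpha$ | $\exp((\log K)^{\Omega(1/\log\alpha)})$, for fixed $\alpha$ |
| Euclidean | $\alpha K^{O(1/\alpha^2)}\log K$ | $\exp((\log K)^{\Omega(1/\log\alpha)})$, for fixed $\alpha$ |
| Dimension $l$ | $5^l$, with $\alpha=O(1)$ | |

The closest earlier guarantee that we know, Kovalev's Lipschitz clustering [2], has both factors of order $N$. Ours are independent of $N$, and both can be sublogarithmic in $K$.

## 2 Relay

Fix $K\ge2$. At events $t=0,1,\dots$, client $i$ has a representation $r_t^i$ in a normed space $X$. Let $\delta_t=\max_i\|r_t^i-r_{t-1}^i\|$. Let $\Delta_t$ be the least $\Delta$ such that the representations at event $t$ can be partitioned into at most $K$ sets of diameter at most $\Delta$.

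A *schedule with $B$ centers* assigns a center $c_t^i\in X$ to each client, using at most $B$ distinct points at each event. Clients with the same center share a model. The schedule is **$\alpha$-accurate** and **$\beta$-steady** if, respectively,
$$\|c_t^i-r_t^i\|\le\alpha\Delta_t\qquad\text{and}\qquad\|c_t^i-c_{t-1}^i\|\le\beta\delta_t\qquad\text{for all }i,t.$$
Centers may merge and split, since a server can discard or copy a model.

### 2.1 Motivation and design choices

*Cluster means must jump.* Take $K=2$ and three clients at $0$, $x$ and $1$, and move $x$ slowly from $0$ to $1$. An accurate rule must eventually change the partition. If centers are cluster means, some client's center then moves by a constant.

**Design choice: merge before splitting.** Relay temporarily merges nearby centers into *hubs*. This frees at least as many centers as there are hubs.

*Direct transfers are too numerous.* The freed centers can carry clients between hubs, but the number of pairs of hubs can be quadratic.

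**Design choice: share routes.** Clients take detours through a sparse network on the hubs. The length of the detours determines $\alpha$. The time needed to serve the network determines $\beta$.

### 2.2 Algorithmic framework

A *handover* between two assignments is a family of paths $y_i:[0,1]\to X$, one per client, from its old center to its new center. The paths must occupy at most $K$ distinct points at every time. Lemma 6 constructs handovers.

Let $g_t$ be the assignment given by farthest-first traversal with $K$ centers [3]. Its radius $\rho_t=\max_i\|g_t^i-r_t^i\|$ satisfies $\Delta_t/2\le\rho_t\le\Delta_t$. Relay advances along a handover, using accumulated drift as its clock.

**Algorithm 1 (Relay).** Set $c_0=g_0$ and start a phase at event $0$. When a phase starts at event $s$, set $\tau=\rho_s/8$ and compute a handover $y$ from $c_s$ to $g_s$. At each following event $t$, let $S=\delta_{s+1}+\dots+\delta_t$ and apply the first case that holds.

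1. If $\delta_t\ge\tau$, set $c_t=g_t$ and start a new phase at $t$.
2. If $S\ge\tau$, set $c_t=y(1)$ and start a new phase at $t$.
3. Otherwise, set $c_t=y(S/\tau)$.

### 2.3 Guarantees and convergence

**Theorem 1.** *For every integer $k\ge1$, Relay gives an online schedule with $K$ centers and the following parameters.*

- *(a) In any normed space, $\alpha=144k$ and $\beta=O(K^{1/k}+k)$.*
- *(b) In any normed space of dimension $l$, $\alpha=O(1)$ and $\beta=O(5^l)$.*
- *(c) In any Hilbert space, $\alpha=O(k)$ and $\beta=O(kK^{1/k^2}\log K)$.*

*All centers lie in the convex hull of the representations seen so far.*

To pass from centers to trained models, we use a convex version of the assumptions in [1].

**Assumption 1.** The representations are fixed in advance, lie in a convex set $\mathcal X$, and satisfy $\delta_t\le\delta$. Each $x\in\mathcal X$ has an $L$-smooth, $\mu$-strongly convex objective $f_x$, with an unbiased gradient oracle of variance at most $\sigma^2$. For all $x,x'\in\mathcal X$ and all $w$, we have $|f_x(w)-f_{x'}(w)|\le\theta\|x-x'\|$.

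Under label shift, $f_x$ is the mixture of the class losses with weights $x$. As in Fielding, each cluster starts from the average of its members' previous models. It then takes $R\ge1$ stochastic gradient steps of size $\eta\le1/L$ on its center's objective. Let $w_t^i$ be the resulting model of client $i$.

**Theorem 2.** *Under Assumption 1, let $\kappa=(1-\eta\mu)^R$ and $e_t=\max_i\mathbb E[f_{c_t^i}(w_t^i)-\min f_{c_t^i}]$. With Relay's schedule,*
$$e_t\le\kappa^te_0+\frac{L\eta\sigma^2}{2\mu}+\frac{2\kappa\,\theta\beta\delta}{1-\kappa},\qquad 
\mathbb E\|w_t^i-w_{t-1}^i\|^2\le\frac6\mu\,(e_t+e_{t-1}+\theta\beta\delta).$$
*Each client's expected excess loss on its own objective $f_{r_t^i}$ is at most $e_t+2\theta\alpha\Delta_t$.*

The cluster diameter still limits how well a shared model fits a client. It no longer appears in the bound on how much that model changes. Appendix A proves both theorems.

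## 3 Lower bounds

The next two theorems allow the schedule to know the future and to use $B\ge K$ centers. Appendix B contains the proofs.

**Theorem 3.** *There are constants $c,C>0$ with the following property. For every $\alpha\ge1$, every $K\ge2^{C\alpha}$ and every integer $J\ge2$, there is an instance in $\ell_\infty$ with $\Delta_t\le1$ and $\delta_t\le1/J$ on which every $\alpha$-accurate, $\beta$-steady schedule with $B$ centers satisfies*
$$\beta\ge c\,\min\Big\{J,\ \frac{K^{1+c/\alpha}}{\alpha B}\Big\}.$$

**The optimal trade-off.** Take $B=K$ and $J$ large, and use $k=\lfloor\alpha/144\rfloor$ in Theorem 1(a). For a small constant $c'>0$, the best $\beta$ over all normed spaces is then
$$K^{\Theta(1/\alpha)}\qquad\text{for }144\le\alpha\le c'\log K/\log\log K.$$
For $c'$ small enough, this exceeds $\log K$ throughout the range. On the other hand, $k=\lceil2\log K/\log\log K\rceil$ gives $\alpha,\beta=O(k)$. Hence the optimal value of $\max\{\alpha,\beta\}$ is $\Theta(\log K/\log\log K)$.

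The sup norm is natural here, because the analysis in [1] uses representations only to bound the sup distance between objectives. The experiments in [1] use histograms and embeddings, for which we prove a separate bound.

**Theorem 4.** *There is a constant $C$ with the following property. For every $\alpha\ge1$ and all sufficiently large $K$, there is an instance of label histograms under the $\ell_1$ distance on which every $\alpha$-accurate, $\beta$-steady schedule with $B\ge K$ centers satisfies*
$$\beta\ge\frac KB\,\exp\!\Big((\log K)^{1/(2\log_2\alpha+C)}\Big).$$
*The same bound holds for an instance in Euclidean space.*

For the losses $\frac12\|w-x\|^2$, the optimal model of a center is the center itself. The Euclidean statement therefore also applies to model parameters.

## 4 Related works

**Moving centers.** Durocher [4] showed that $K\ge3$ facilities of bounded speed cannot maintain any bounded approximation to the $K$-center of moving points. With continuous motion at unlimited speed, ratio $2$ is possible in the plane [5]; that proof also gives up accuracy to free some centers. In these models a center cannot be discarded and replaced by a copy of another. Theorem 1(b) shows that allowing this gives constant speed and constant ratio in the plane, for every $K$. Other work charges for total center movement [6] or for the number of reassigned points [7].

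**Lipschitz clustering.** Kovalev [2] retracts sets of at most $N$ points onto sets of at most $K$ points in any normed space. His map has Lipschitz constant at most $6N-8$ and displacement $O(N\Delta)$, and his proof controls each point's representative. The map uses no history. Every such retraction has Lipschitz constant at least $K-2$, even on the line [2, Section 5]. Relay uses history to get exponentially below that barrier.

**Sparse networks and girth.** Our routes use classical ball growing [8] and Euclidean decompositions [9, 10]. Graphs of high girth are the standard obstruction to sparse spanners [11]. Our lower bounds must also handle centers that leave the graph.

Theorem 4 combines two earlier ideas. One is the embedding of mod-2 graph covers into $\ell_1$ [12, 13]. The other is the use of Reed–Muller testers to replace a hypercube by a much smaller object [14, 15].

## 5 Conclusion

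Re-clustering can be spread over time so that every client's center moves in proportion to the drift, without additional models. The worst-case price has the same form as the trade-off between stretch and sparsity in graphs.

**Limitations.** Our bounds do not match in $\ell_1$ or $\ell_2$; see [16] for a similar gap concerning spanners. For general norms, we do not determine the optimal $\beta$ when $\alpha\gg\log K/\log\log K$. Theorem 2 requires convexity and the ability to train on a center's objective, for example by reweighting labels. We have not optimized constants or run experiments.

## A Proofs of the upper bounds

We first route clients with the help of spare centers, and then remove the need for them.

Let $H\subset X$ have $n$ points, and let $A,\Lambda\ge1$. Call $u,v\in H$ *close* if $\|u-v\|\le D$, allowing $u=v$. An *$(A,\Lambda)$-routing at scale $D$* gives each ordered close pair $(u,v)$ a path $[0,1]\to\operatorname{conv}H$ from $u$ to $v$. Each path must be $\Lambda D$-Lipschitz and stay within $AD$ of $u$. Together, the paths must occupy at most $2n$ points at every time.

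**Lemma 5.** *Every set of $n\le K$ points has, at every scale, a routing with:*

- *(a) $A=2k$ and $\Lambda=2\lceil K^{1/k}\rceil+2k$, in any normed space;*
- *(b) $A=4$ and $\Lambda=8\cdot5^l$, in dimension $l$;*
- *(c) $A=O(k)$ and $\Lambda=O(kK^{1/k^2}\log K)$, in Hilbert space.*

*Proof.* A *batch* is a set of at most $n$ directed segments between points of $H$. During a batch, all paths that use the same segment traverse it together at constant speed. The other paths wait in $H$. Thus at most $2n$ points are occupied.

(a) Let $\lambda=K^{1/k}$ and consider the graph of close pairs. Choose a root, and let $B_j$ be its ball of graph radius $j$. Take the least $j$ with $|B_{j+1}|\le\lambda|B_j|$. Then $j\le k-1$, since otherwise $|B_k|>K$. Record a breadth-first tree of $B_{j+1}$, delete the *core* $B_j$, and repeat in the remaining graph.

Call a tree edge *inner* if both endpoints lie in that tree's core, and *outer* otherwise. The cores partition $H$. Hence there are at most $n$ inner edges and at most $\lambda n$ outer edges in total.

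For a close pair, consider the first core that contains one of its points. The corresponding tree contains both points. Route the pair up to the root and then down, using at most $2k$ edges. All routes fit into the following sequence:

- $\lceil\lambda\rceil$ batches covering the outer edges, directed upward;
- $k-1$ batches containing all inner edges, directed upward;
- $k-1$ batches containing all inner edges, directed downward;
- $\lceil\lambda\rceil$ batches covering the outer edges, directed downward.

Every edge has length at most $D$, which proves (a).

For (b) and (c), suppose we have subsets of $H$ with diameters at most $AD$ and total size at most $\lambda n$, such that each close pair lies in one of them. Choose a root in each subset and route each pair through the root of a subset containing it. This takes $2\lceil\lambda\rceil$ batches, so $\Lambda=2\lceil\lambda\rceil A$.

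(b) Choose a maximal subset of $H$ with pairwise distances greater than $D$, and use the balls of radius $2D$ around its points. By comparing volumes, each point lies in at most $5^l$ of these balls.

(c) Every $n$-point Hilbertian set has a random partition into parts of diameter $O(k)D$, in which each close pair shares a part with probability $\Omega(n^{-1/k^2})$ [9, 10]. By a union bound, some $O(K^{1/k^2}\log K)$ such partitions cover all close pairs. ∎

For the rest of this appendix, fix $A$ and $\Lambda$ from one case of Lemma 5.

**Lemma 6.** *Suppose the assignments $(u_i)$ and $(v_i)$ each take at most $K$ values, and $\|u_i-v_i\|\le D$ for all $i$. Then there is a handover between them in which each $y_i$ is $11\Lambda D$-Lipschitz and stays within $8AD$ of $u_i$.*

*Proof.* Assume $D>0$. Join two distinct old centers if their distance is at most $2D$. Let $I$ be the set of isolated centers. Two-color a spanning forest of the other centers, and let $H$ be the smaller color class. Every non-isolated center belongs to $H$ or has a neighbor in $H$, and
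$$|I|+2|H|\le K.\tag{1}$$

For $u\in I$, set $\operatorname{hub}(u)=u$. For every other old center $u$, choose $\operatorname{hub}(u)\in H$ within $2D$ of $u$. For each new center $v$, choose one client $j$ with $v_j=v$, and set $\operatorname{hub}'(v)=\operatorname{hub}(u_j)$.

Let $j$ be the client chosen for $v_i$. Then $\|u_i-u_j\|\le2D$. If either of these centers is isolated, they coincide, and $\operatorname{hub}(u_i)=\operatorname{hub}'(v_i)\in I$. Otherwise both hubs lie in $H$, at distance at most $6D$.

Move all clients through three stages.

1. Move linearly from $u_i$ to $\operatorname{hub}(u_i)$. The position depends only on $u_i$, so at most $K$ points are occupied.
2. Move to $\operatorname{hub}'(v_i)$ using the routing of $H$ at scale $6D$, while clients at $I$ wait. By (1), at most $K$ points are occupied.
3. Move linearly to $v_i$. The position depends only on $v_i$, so again at most $K$ points are occupied.

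On unit intervals, the stages have Lipschitz constants $2D$, $6\Lambda D$ and $3D$. Allotting time in these proportions gives the constant $(6\Lambda+5)D\le11\Lambda D$. The distance from $u_i$ never exceeds $(6A+2)D\le8AD$. ∎

**Proof of Theorem 1.** Write $E_t=\max_i\|c_t^i-r_t^i\|$, and note that $|\Delta_t-\Delta_{t-1}|\le2\delta_t$. We maintain the invariant $E_s\le3\Delta_s$ at the start of each phase. It holds at $s=0$. It allows us to apply Lemma 6 with $D\le4\Delta_s$. We also have $\Delta_s/16\le\tau\le\Delta_s/8$.

In cases 2 and 3, $S<2\tau\le\Delta_s/4$, so $\Delta_t\ge\Delta_s/2$. The handover parameter advances by at most $\delta_t/\tau$. Each center therefore moves by at most
$$44\Lambda\Delta_s\,\delta_t/\tau\le704\Lambda\delta_t.$$
In case 2, $E_t\le\rho_s+S\le\frac54\Delta_s\le3\Delta_t$, which restores the invariant. In case 3,
$$E_t\le32A\Delta_s+E_s+S\le36A\Delta_s\le72A\Delta_t.$$

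In case 1, $E_t\le\Delta_t$, which also restores the invariant. Here $\Delta_s\le16\delta_t$ and $S\le2\delta_t$, so $\Delta_t\le20\delta_t$. Since $E_{t-1}\le36A\Delta_s$, each center moves by at most
$$E_{t-1}+\delta_t+E_t\le(576A+21)\delta_t.$$

Thus $\alpha=72A$ and $\beta=704\max\{A,\Lambda\}$ suffice. Lemma 5 gives the three cases. All centers are formed from representations by convex combinations. ∎

**Proof of Theorem 2.** Between consecutive events, the objective of a client's center changes uniformly by at most $\theta\beta\delta$. So every member's previous model has expected optimality gap at most $e_{t-1}+2\theta\beta\delta$ for the new cluster objective. By convexity, so does the average of these models.

One gradient step turns an expected gap $e$ into at most $(1-\eta\mu)e+L\eta^2\sigma^2/2$; see [1, Appendix A]. Hence
$$e_t\le\kappa(e_{t-1}+2\theta\beta\delta)+(1-\kappa)\frac{L\eta\sigma^2}{2\mu},$$
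and iterating gives the first bound.

Let $w^*_t$ minimize $f_{c_t^i}$. Strong convexity gives $\mathbb E\|w_t^i-w_t^*\|^2\le2e_t/\mu$. Adding the strong convexity inequalities for two consecutive objectives gives $\mu\|w_t^*-w_{t-1}^*\|^2\le2\theta\beta\delta$. The second bound follows from the triangle inequality and Cauchy–Schwarz. The last claim holds because $|f_{r_t^i}-f_{c_t^i}|\le\theta\alpha\Delta_t$. ∎

## B Proofs of the lower bounds

We regard a graph $G$ as a metric space whose edges are unit intervals, with distance $d_G$. In the following lemma, clients walk along a graph of high girth. Each edge must then be crossed by some center, even if centers leave the graph.

**Lemma 7.** *Let $a=\alpha+1$, and let $h\ge1$ and $J\ge2$ be integers. Let $G=(V,E)$ have at most $K$ vertices, minimum degree at least $2$, and girth greater than $18h$. Suppose $F:V\to X$ satisfies:*

- *(i) $\|F(u)-F(v)\|\le1$ for every edge $uv$;*
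- *(ii) $\|F(u)-F(v)\|\le3a$ implies $d_G(u,v)\le h$.*

*Then there is an instance in $\operatorname{conv}F(V)$, with $\Delta_t\le1$ and $\delta_t\le1/J$, on which every $\alpha$-accurate, $\beta$-steady schedule with $B$ centers satisfies*
$$\beta\ge\frac a{2h}\min\Big\{J,\frac{|E|}{6hB}\Big\}.$$

*Proof.* By the girth assumption, every ball in $G$ of radius at most $4h+\frac12$ is a tree whose path metric equals $d_G$. Put $M=h/a$.

**Projecting centers to the graph.** Call $o\in V$ an *anchor* of $z\in X$ if $\|z-F(o)\|\le a$. For a point $z$ that has an anchor, define
$$\varphi_z(p)=\max_{v:\ \|z-F(v)\|\le2a}\big(d_G(p,v)-M\|z-F(v)\|\big),\qquad p\in G.$$

Fix an anchor $o$. By (ii), every vertex in this maximum lies within $h$ of $o$. Any other vertex within $h$ of $o$ would contribute at most $d_G(p,o)+h-2h$, which is at most the contribution of $o$. So we may instead maximize over all vertices within $h$ of $o$. If $z$ and $z'$ share an anchor, it follows that, on the anchor's component,
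$$|\varphi_z-\varphi_{z'}|\le M\|z-z'\|.\tag{2}$$

We have $\varphi_z(o)\le h$ and $\varphi_z(p)\ge d_G(p,o)-h$. Hence every minimizer of $\varphi_z$ lies in the ball $T_o$ of radius $2h$ around $o$, which is a tree.

Along a geodesic in $T_o$ with arclength $x$, each term of the maximum has the form $|x-x_0|+\text{const}$. A finite maximum of such functions has the same form. Therefore $\varphi_z$ has a unique minimizer $\pi(z)$, and
$$\varphi_z(p)=\varphi_z(\pi(z))+d_G(p,\pi(z))\qquad(p\in T_o).$$
Now suppose $z$ and $z'$ share an anchor. Apply this identity to $z$ with $p=\pi(z')$, and to $z'$ with $p=\pi(z)$. Adding the two and using (2) gives
$$d_G(\pi(z),\pi(z'))\le M\|z-z'\|.\tag{3}$$

**The instance.** Create one client for each edge $e=v_0v_1$. Extend $e$ to a non-backtracking walk $v_{-2h},\dots,v_{2h+1}$. The client moves from each $F(v_j)$ to $F(v_{j+1})$ in $J$ equal steps. There are $(4h+1)J+1\le6hJ$ events, and $\delta_t\le1/J$.

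At event $t$, the client is within $\frac12$ of $F(o_t)$ for some vertex $o_t$ of its walk. At the first and last events, take $o_t$ to be the corresponding end of the walk. Grouping clients by $o_t$ shows that $\Delta_t\le1$.

**Counting centers.** Fix the client of $e$, and let $p_t=\pi(c_t)$ be the projection of its center. Since $\alpha+\frac12+\frac1J\le a$, the vertex $o_t$ anchors both $c_t$ and $c_{t+1}$. By (3),
$$d_G(p_t,p_{t+1})\le\varepsilon:=M\beta/J.$$

Also $d_G(p_t,o_t)\le2h$. So all $p_t$ lie in the tree of radius $4h+\frac12$ around the midpoint of $e$. The nearest-point map from this tree to $e$ is $1$-Lipschitz. It sends the first $p_t$ to $v_0$ and the last to $v_1$, and it sends every point outside the interior of $e$ to an endpoint. Hence at least $1/\varepsilon-1$ distinct points $p_t$ lie in the interior of $e$.

If $\varepsilon>\frac12$, then $\beta>J/(2M)$ and we are done. Otherwise, the interior of every edge contains at least $1/(2\varepsilon)$ projected centers. These interiors are disjoint, and the whole schedule uses at most $6hJB$ points of $X$. Thus $6hJB\ge|E|J/(2M\beta)$, as required. ∎

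**Proof of Theorem 3.** Set $h=\lceil3a\rceil$ and $g=18h\le126\alpha$. For $C$ large enough, $K^{1/g}\ge24$.

Take a random graph on $K$ vertices with edge probability $K^{1/g-1}/2$. In expectation it has at least $K^{1+1/g}/8$ edges, and at most $\sum_{j\ge3}K2^{-j}/6=K/24$ cycles of length at most $g$. Delete an edge from each such cycle. Then repeatedly delete vertices of degree at most $1$, which removes at most $K$ more edges. Some outcome has girth greater than $g$, minimum degree at least $2$, and at least $K^{1+1/g}/16$ edges.

The map $F(v)=(\min\{d_G(v,u),h+1\})_{u\in V}$ satisfies (i) and (ii) in $\ell_\infty$. Lemma 7 completes the proof. ∎

Theorem 4 needs a dense graph of high girth that satisfies (i) and (ii) in $\ell_1$ and $\ell_2$. We use three known facts. For functions $\mathbb F_2^\nu\to\mathbb F_2$, write $\langle z,P\rangle=\sum_xz(x)P(x)$. The *weight* of a function is the size of its support.

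- **Algebraic graphs [17].** For every prime power $q$ and odd $m\ge3$, there is a $q$-regular bipartite graph $D(m,q)$ of girth at least $m+5$. Both sides are copies of $\mathbb F_q^m$. Adjacency of $x$ and $y$ is defined by equations of the form $y_j-x_j=x_{j'}y_{j''}$.
- **Reed–Muller duality.** The functions orthogonal to all polynomials of degree at most $b$ are exactly the polynomials of degree at most $\nu-b-1$. Every nonzero such function has weight at least $2^{b+1}$.
- **Reed–Muller testing [18].** There is an absolute constant $c_0\in(0,1]$ with the following property. If $z$ has relative distance $\epsilon$ from the polynomials of degree at most $d<\nu$, then its sum over a uniformly random affine subspace of dimension $d+1$ equals $1$ with probability at least $c_0\min\{1,2^d\epsilon\}$.

**Lemma 8.** *Let $h=\lceil18a^2/c_0\rceil$ and $m=18h+1$. Let $b$ be the least integer with $2^{b-1}>h$. For every $s\ge1$, there is a $2^s$-regular graph with girth greater than $18h$ and at most $2^{(4ms)^b}$ vertices that has maps into $\ell_1$ and into $\ell_2$ satisfying (i) and (ii).*

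*Proof.* **The graph.** Let $G_0=D(m,2^s)$ and $\nu=2ms$. In binary coordinates, its edge set $E_0\subset\mathbb F_2^\nu$ is the common zero set of polynomials $P_j$ of degree at most $2$.

Let $Q$ be the space of functions $\mathbb F_2^\nu\to\mathbb F_2$ modulo the polynomials of degree at most $\nu-b-1$. By duality, $\dim Q\le(\nu+1)^b$, and $\langle\xi,P\rangle$ is well defined for $\xi\in Q$ and $\deg P\le b$. Let $|\xi|$ be the least weight of a representative of $\xi$. For an edge $e$, let $[e]$ be the class of the indicator of $\{e\}$.

On $V(G_0)\times Q$, join $(u,\xi)$ to $(v,\xi+[e])$ for every edge $e=uv$. Let $G$ be one connected component. It is a covering graph of $G_0$, so it is $2^s$-regular and has girth greater than $18h$. Moreover,
$$\log_2|V(G)|\le1+ms+(2ms+1)^b\le(4ms)^b.$$

**Light classes come from short paths.** We claim that for any two vertices of $G$,
$$|\xi+\zeta|\le h\quad\Longrightarrow\quad d_G\big((u,\xi),(v,\zeta)\big)\le h.\tag{4}$$

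Project a walk between these vertices to $G_0$, and let $y$ be the indicator of the edges that it uses an odd number of times. Then $y$ is supported on $E_0$, represents $\xi+\zeta$, and has mod-2 boundary $\partial y=u+v$. Let $z$ be a representative of $\xi+\zeta$ of weight at most $h$.

First, for every $P$ of degree at most $b-2$,
$$\langle zP_j,P\rangle=\langle z,P_jP\rangle=\langle y,P_jP\rangle=0.$$
The function $zP_j$ has weight less than $2^{b-1}$, so duality forces $zP_j=0$. This holds for every $j$, so $z$ is supported on $E_0$.

Second, consider the function $x\mapsto\sum_{x'}(y+z)(x,x')$ on one side of $G_0$. It is orthogonal to all polynomials of degree at most $b$. It is also the restriction of $\partial y+\partial z$ to that side, so its weight is at most $h+2<2^{b+1}$. Hence it vanishes. The same argument applies to the other side, giving $\partial z=u+v$.

The edge set $z$ has at most $h$ edges, so it contains no cycle. It is therefore a path from $u$ to $v$, empty if $u=v$. Its lift starting at $(u,\xi)$ ends at $(v,\zeta)$. This proves (4).

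**The maps.** Let $\mathcal W$ be the set of affine subspaces of $\mathbb F_2^\nu$ of codimension $b$. Their indicators have degree $b$. For $p\in\{1,2\}$, define
$$F_p(u,\xi)=\big(2^b/|\mathcal W|\big)^{1/p}\,\big(\langle\xi,\mathbf 1_W\rangle\big)_{W\in\mathcal W},$$
reading the bits as the real numbers $0$ and $1$. Then
$$\|F_p(u,\xi)-F_p(v,\zeta)\|_p^p=2^b\Pr_W\big[\langle\xi+\zeta,\mathbf 1_W\rangle=1\big].$$

For adjacent vertices the probability is $2^{-b}$, which gives (i). By the testing theorem with $d=\nu-b-1$, the right-hand side is at least $\frac{c_0}2\min\{2^b,|\xi+\zeta|\}$. If the distance is at most $3a$, its $p$-th power is at most $9a^2$, so this minimum is at most $h$. Since $2^b>h$, we get $|\xi+\zeta|\le h$. Now (4) gives (ii). ∎

**Proof of Theorem 4.** The numbers $h$, $m$ and $b$ depend only on $\alpha$, and $b\le2\log_2\alpha+O(1)$. Apply Lemma 8 with
$$s=\big\lfloor(\log_2K)^{1/b}/(4m)\big\rfloor.$$
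The resulting graph has at most $K$ vertices. Take disjoint copies with between $K/2$ and $K$ vertices in total, and translate their images far apart. The union has at least $2^sK/4$ edges and still satisfies (i) and (ii).

Lemma 7 with $J=2^s$ gives $\beta\ge c_\alpha2^sK/B$, where $c_\alpha>0$ depends only on $\alpha$. For large $K$, we have $c_\alpha2^s\ge\exp((\log K)^{1/(b+1)})$. This proves the bound in $\ell_1$ and in $\ell_2$.

To obtain histograms, compose the map into $\ell_1^n$ with $x\mapsto\frac1{2n}\mathbf 1+\epsilon(x,-x)$, for a sufficiently small $\epsilon>0$. The image lies in the probability simplex, and all distances are multiplied by $2\epsilon$. Apply Lemma 7 in $\mathbb R^{2n}$ with the norm $\|\cdot\|_1/(2\epsilon)$. Rescaling the norm changes neither $\alpha$ nor $\beta$. ∎
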